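\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Sharp Rates for Nearest Neighbor Line Integrals along Rays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The RaySense method of Liu, Ly, Macdonald and Tsai approximates line integrals of a function known at $N$ random points of $\R^d$ by replacing each point of a ray with its nearest neighbor. For Lipschitz integrands they bounded the error by $N^{-1/d+\varepsilon}$. We show that, for the same integrands, the rate on almost every ray is $N^{-3/(2d)}$, with a Gaussian limit whose variance is explicit. No algorithm using $N$ function values has a better rate in mean square over the rays. On exceptional rays the error can be of order $N^{-1/d}$. We give a corrected rule with rate $N^{-(d+2)/(d(d+1))}$ on every interior ray. This rate is minimax for $d\ge3$, and minimax up to a logarithm for $d=2$.
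\end{abstract}

\section{Introduction}\label{sec:intro}

Line integrals are the basic measurements of tomography and integral geometry. When a function is known only on a point cloud, a typical line contains no data, and its integral must be inferred from values nearby.

Liu, Ly, Macdonald and Tsai \cite{LLMT} do this by nearest neighbor projection, as part of their RaySense framework. Let $\Gamma$ consist of $N$ independent uniform points, let $g$ be $J$-Lipschitz, and let $r$ be a unit segment, or \emph{ray}, in the interior of the support. Write $\cP_\Gamma x$ for the point of $\Gamma$ closest to $x$. Their Theorem~6 states that, for every small $\varepsilon>0$ and with probability tending to one,
\begin{equation}\label{eq:old}
\Big|\int_0^1 g(\cP_\Gamma r(s))\,ds-\int_0^1 g(r(s))\,ds\Big|
\le c(d,J)\,N^{-1/d+\varepsilon(d+1)}.
\end{equation}
Their experiments appeared to converge at the faster rate $(\log N/N)^{2/d}$, and they left a sharper analysis open.

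The proof of \eqref{eq:old} takes absolute values inside the integral. By keeping track of the cancellations along the ray, we obtain the following results, which also cover non-uniform densities.
\begin{itemize}
\item For every Lipschitz $g$ and almost every ray, the error multiplied by $N^{3/(2d)}$ converges to a centered Gaussian with explicit variance. This is our main result, Theorem~\ref{thm:main}. RaySense draws its rays at random, so the gain requires no change to the method and no extra smoothness.
\item In mean square over the rays, the exponent $3/(2d)$ is optimal among all algorithms, including adaptive and randomized ones (Theorem~\ref{thm:avg}). For $C^2$ integrands the exponent $2/d$ occurs only when the gradient is parallel to the ray (Proposition~\ref{prop:smooth}).
\item For the worst pair of ray and integrand, the error is of exact order $N^{-1/d}$, and we find the constant (Theorem~\ref{thm:worst}).
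\item A corrected rule using the same data has error $N^{-1/d-1/(d(d+1))}$ for each pair of ray and integrand. No estimator has a better exponent (Theorem~\ref{thm:fixed}).
\end{itemize}

Section~\ref{sec:methods} defines the two rules, Section~\ref{sec:prop} gives their properties, and Section~\ref{sec:ex} treats examples. The longer proofs are in the appendices.

\subsection{Related work}

We know of no analysis of these line integrals that goes beyond the exponent $1/d$. The closest results, and the sources of our tools, are as follows.

\paragraph{Nearest neighbor quadrature}
Standard moment bounds for the nearest neighbor distance \cite{BD,LPSZ} already remove the $\varepsilon$ in \eqref{eq:old}, in expectation and for one ray. For integrals against a density on $\R^d$, symmetry reduces the bias to $N^{-2/d}$ when $g$ is $C^2$. See Abadie and Imbens \cite{AI}, and Viel, Truquet and Yamane \cite{VTY}, whose root mean square rate is $N^{-\min(2/d,\,3/2)}$. Here the integrating measure is singular and $g$ is only Lipschitz. Our corrected rule takes the idea of a nearest neighbor control variate from Leluc et al.\ \cite{LPSZ} and Blanchet et al.\ \cite{BCLY}, who integrate against the sampling measure itself.

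\paragraph{Stochastic geometry}
Variance bounds and central limit theorems for the Poisson--Voronoi approximation of sets appear in \cite{HR,Yu,TY}. We use the same principle of localization. Such arguments control the error around its mean. For a Lipschitz integrand the mean can be much larger than the fluctuation, and it needs a separate argument.

\paragraph{Integral geometry}
The X-ray transform gains half a derivative in $L^2$ \cite{Na}. We combine the Fourier computation behind this fact with a square function of local averages, similar to that of Alabern, Mateu and Verdera \cite{AMV}. This shows that the mean is negligible on almost every ray.

\paragraph{Minimax estimation}
Chen and Gao \cite{CG} found the minimax rates for integrals over submanifolds from noisy data. For a line and a Lipschitz function their rate is $N^{-1/(d+1)}$. Theorem~\ref{thm:fixed} is a noiseless counterpart. Our lower bounds use Bakhvalov's random signs \cite{No} and the method of two priors \cite{Ts}.

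\section{Methods}\label{sec:methods}

Let $\Gamma=\{X_1,\dots,X_N\}\subset\R^d$. Ties in the definition of $\cP_\Gamma$ are broken lexicographically. A ray is a map $r(s)=b+s\theta$, $0\le s\le1$, with $b\in\R^d$ and $\theta\in\Sph$. The space of rays carries the measure $dr=db\,d\theta$. We write $\omega_d$ for the volume of the unit ball, and
\[
h=N^{-1/d},\qquad D(x)=\dist(x,\Gamma),\qquad I(g,r)=\int_0^1g(r(s))\,ds .
\]

\subsection{Line integrals}

\begin{definition}
The RaySense integral \cite{LLMT} of $g$ along $r$ is $I(g\circ\cP_\Gamma,r)$. Its error is
\[
E_N(g,r)=I(g\circ\cP_\Gamma,r)-I(g,r).
\]
\end{definition}

One cancellation is deterministic. The function $D(r(s))^2$ is a minimum of finitely many quadratics in $s$. It is therefore Lipschitz, and for almost every $s$,
\begin{equation}\label{eq:tangent}
\theta\cdot\big(\cP_\Gamma r(s)-r(s)\big)=-\frac12\frac{d}{ds}D(r(s))^2 .
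\end{equation}
Thus displacements parallel to the ray integrate to a boundary term.

\subsection{Corrected line integrals}

The second rule averages over a thin cylinder and estimates the interpolation error there from held-out points. Put
\[
\delta_N=N^{-\frac{d+2}{d(d+1)}},\qquad
Z=\{r(s)+y:\ 0\le s\le1,\ y\perp\theta,\ |y|\le\delta_N\}.
\]
Let $n=\lceil N/2\rceil$, $\Gamma'=\{X_1,\dots,X_n\}$ and $\hat g=g\circ\cP_{\Gamma'}$. Let $\eta=\lceil n^{2/(d+2)}\rceil$, and let $D_\eta(x)$ be the distance from $x$ to its $\eta$-th nearest neighbor in $\Gamma'$. The usual estimate of the reciprocal sampling density is $\hat q(x)=(n+1)\omega_dD_\eta(x)^d/\eta$.

\begin{definition}
The corrected integral of $g$ along $r$ is
\[
\hat I_N(g,r)=\frac1{|Z|}\bigg(\int_Z\hat g\,dx+\frac1{N-n}\sum_{i>n:\,X_i\in Z}\hat q(X_i)\big(g(X_i)-\hat g(X_i)\big)\bigg).
\]
\end{definition}

This rule is linear in the values $g(X_i)$. It does not require knowledge of the density or of the Lipschitz constant.

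\section{Properties of the line integrals}\label{sec:prop}

\noindent\textbf{Assumptions and notation.}
\begin{itemize}
\item[A1] $d\ge2$, and $X_1,\dots,X_N$ are independent with common law $\mu$, which has a compactly supported density $\rho$.
\item[A2] On an open set $U$, the density $\rho$ is Lipschitz and bounded below by a positive constant.
\item[A3] For a fixed $\kappa>0$, let $U_\kappa=\{x:\dist(x,U^c)>\kappa\}$. The set $\cR$ of rays contained in $U_\kappa$ is nonempty.
\item[A4] The function $g:\R^d\to\R$ is $J$-Lipschitz.
\end{itemize}
The set $\cR$ is open and bounded. If $\rho$ is uniform, every ray in the interior of the support belongs to $\cR$ for small $\kappa$. This is the setting in which \eqref{eq:old} is proved.

Positive constants $c,C$ depend only on $d,\rho,U,\kappa$. All estimates are for $N$ larger than such a constant. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $v^\perp=v-(v\cdot\theta)\theta$.

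For $x\in U_{\kappa/2}$ and $0\le t\le\diam\supp\mu$,
\begin{equation}\label{eq:ball}
ct^d\le\mu(B(x,t))\le Ct^d,\qquad
|\mu(B(x,t))-\omega_d\rho(x)t^d|\le Ct^{d+1}.
\end{equation}
This follows from A2 when $t\le\kappa/2$, and by changing the constants otherwise. Hence, for such $x$ and all $t>0$,
\begin{equation}\label{eq:tail}
\Prob(D(x)>t)\le e^{-c(t/h)^d},\qquad \|D(x)\|_4\le Ch .
\end{equation}

\subsection{Properties along a single ray}

\subsubsection{Regular rays}

To leading order, the direction from a point to its nearest neighbor is uniform. The bias is therefore governed by spherical means. Define
\[
M_tg(x)=\frac1{|\Sph|}\int_{\Sph}\big(g(x+te)-g(x)\big)\,de,\qquad
A_t(r,s)=\int_0^sM_tg(r(u))\,du,
\]
\[
H_t(r)^2=A_t(r,1)^2+\int_0^1A_t(r,s)^2\,ds,\qquad
G(r)^2=\int_0^\infty H_t(r)^2\,\frac{dt}{t^4}.
\]

\begin{definition}
A ray $r$ is \emph{regular} for $g$ if $G(r)<\infty$ and $g$ is differentiable at $r(s)$ for almost every $s$.
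\end{definition}

Regularity depends only on $g$ and $r$. The next lemma, proved in Appendix~\ref{app:main}, shows that it is typical.

\begin{lemma}\label{lem:regular}
We have $\int_\cR G(r)^2\,dr\le CJ^2$, and almost every $r\in\cR$ is regular. If $g$ is $C^{1,\alpha}$ near a ray for some $\alpha>1/2$, then that ray is regular.
\end{lemma}

\subsubsection{Convergence rate and limit law}

Let $V(u,z)$ be the volume of $B(0,|z|)\cup B(ue_1,|z-ue_1|)$, and put
\[
\tau_d=\frac1{d-1}\int_\R\int_{\R^d}\big(|z|^2-z_1^2\big)\,e^{-V(u,z)}\,dz\,du .
\]
This constant is positive. It is finite because $V(u,z)\ge\omega_d\max(|z|,|u|/2)^d$.

\begin{theorem}[Rate and limit law]\label{thm:main}
Assume A1--A4. For every regular ray $r\in\cR$, and hence for almost every $r\in\cR$,
\[
N^{3/(2d)}E_N(g,r)\longrightarrow\mathcal N\big(0,\sigma^2(g,r)\big)
\]
in distribution as $N\to\infty$, and $N^{3/d}\,\E E_N(g,r)^2\to\sigma^2(g,r)$, where
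\begin{equation}\label{eq:sigma}
\sigma^2(g,r)=\tau_d\int_0^1\big|\nabla g(r(s))^\perp\big|^2\rho(r(s))^{-3/d}\,ds .
\end{equation}
Moreover, for $1\le t\le\log N$,
\begin{gather}
\Prob\Big(|E_N(g,r)|>C\big(G(r)+tJ\big)N^{-3/(2d)}\Big)\le Ce^{-ct^2},\label{eq:maintail}\\
\E E_N(g,r)^2\le C\big(G(r)^2+J^2\big)N^{-3/d}.\label{eq:mainmse}
\end{gather}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}
Take $t$ to be a large multiple of $\sqrt{\log N}$ in \eqref{eq:maintail}. The Borel--Cantelli lemma then gives $E_N(g,r)=O(N^{-3/(2d)}\sqrt{\log N})$ almost surely on each regular ray. The restriction to regular rays cannot be dropped; see Section~\ref{sec:exceptional}.
\end{remark}

\subsubsection{The best rate on an arbitrary ray}

If the ray is prescribed, it may be exceptional for $g$. The corrected integral improves on the exponent $1/d$ even then. Put $L_N=1$ for $d\ge3$ and $L_N=\log N$ for $d=2$.

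\begin{theorem}[Minimax rate on a prescribed ray]\label{thm:fixed}
Assume A1--A3, and let $r\in\cR$.
\begin{enumerate}
\item[(a)] For every $J$-Lipschitz $g$,
\[
\|\hat I_N(g,r)-I(g,r)\|_2\le CJ\,N^{-\frac{d+2}{d(d+1)}}.
\]
\item[(b)] Let $\tilde I$ be any estimator based on $(X_i,g(X_i))_{i\le N}$. It may depend on $r$ and $\rho$. There is a $1$-Lipschitz $g$ such that
\[
\Prob\Big(|\tilde I-I(g,r)|\ge cL_N^{-1}N^{-\frac{d+2}{d(d+1)}}\Big)\ge\frac14 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:fixed}.

\subsection{Properties over many rays}

\subsubsection{Optimality in mean square}

A sketch uses one point cloud for all of its rays. We compare it with an arbitrary algorithm that evaluates $g$ at no more than $N$ points, chosen adaptively and possibly at random, and then returns a function $r\mapsto\tilde I(r)$.

\begin{theorem}[Optimality over rays]\label{thm:avg}
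Under A1--A4,
\[
\int_\cR\E E_N(g,r)^2\,dr\le CJ^2N^{-3/d},\qquad
N^{3/d}\int_\cR\E E_N(g,r)^2\,dr\longrightarrow\int_\cR\sigma^2(g,r)\,dr .
\]
Conversely, for every algorithm as above there is a $1$-Lipschitz $g$ with
\[
\int_\cR\E|\tilde I(r)-I(g,r)|^2\,dr\ge cN^{-3/d}.
\]
\end{theorem}

\begin{proof}
The first two claims follow from Theorem~\ref{thm:main}, Lemma~\ref{lem:regular} and dominated convergence, using \eqref{eq:mainmse}.

For the converse, fix $r_0\in\cR$ with direction $\theta_0$, and a sufficiently small cube centered at $r_0(1/2)$. Divide the cube into $M=\lceil(2N)^{1/d}\rceil^d$ equal cubes, with side $\ell\asymp h$ and centers $z_j$. Let $\psi_j(x)=(\ell/2-|x-z_j|)_+$, and let $g=\sum_j\epsilon_j\psi_j$ with independent uniform signs. The bumps have disjoint interiors, so $g$ is $1$-Lipschitz.

Each evaluation reveals at most one sign. Condition on the internal randomness of the algorithm and on the revealed signs. At least $M/2$ signs remain independent and uniform, and the conditional variance of $I(g,r)$ is the sum of $I(\psi_j,r)^2$ over those indices. The risk, averaged over the signs, is therefore at least
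\[
\frac M2\min_j\int_\cR I(\psi_j,r)^2\,dr .
\]
Take $\theta$ and $t$ in small fixed neighborhoods of $\theta_0$ and $1/2$. Take $b=z_j-t\theta+y$ with $y\perp\theta$ and $|y|\le\ell/8$. These rays lie in the open set $\cR$ and have measure at least $c\ell^{d-1}$. On each of them $\psi_j(r(s))\ge\ell/4$ for $|s-t|\le\ell/8$, so $I(\psi_j,r)\ge\ell^2/16$. The averaged risk is at least $cM\ell^{d+3}\ge ch^3$, and some choice of signs has risk at least this large.
\end{proof}

\subsubsection{The worst case}

We next let the ray and the integrand depend on the sample. Put $\beta_d=\int_{\R^d}|z|e^{-\omega_d|z|^d}\,dz$.

\begin{theorem}[Worst-case error]\label{thm:worst}
Under A1--A3, with probability at least $1-N^{-2}$,
\[
\sup_{r\in\cR}\bigg|\sup_{\Lip(g)\le1}|E_N(g,r)|-\beta_dN^{-1/d}\int_0^1\rho(r(s))^{-1/d}\,ds\bigg|
\le CN^{-3/(2d)}\sqrt{\log N}.
\]
\end{theorem}

\begin{proof}
The inner supremum equals $I(D,r)$ and is attained at $g=D$. Apply Lemmas~\ref{lem:mean} and~\ref{lem:conc} of Appendix~\ref{app:main} with $F(x,y)=|x-y|$, taking $t$ to be a large multiple of $\sqrt{\log N}$. They give the stated bound for one ray, with failure probability at most $N^{-7}$.

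The set $\cR$ has an $h^2$-net with at most $Ch^{-2(2d-1)}\le CN^4$ elements. Both $I(D,r)$ and $I(\rho^{-1/d},r)$ are $C$-Lipschitz in $(b,\theta)$. A union bound over the net completes the proof.
\end{proof}

\section{Examples of Applications}\label{sec:ex}

\subsection{Smooth integrands and the exponent $2/d$}

\begin{proposition}\label{prop:smooth}
Let $g\in C^2(\R^d)$ and $r\in\cR$. If $\nabla g(r(s))$ is a multiple of $\theta$ for every $s$, then $\|E_N(g,r)\|_2=O(N^{-2/d})$. Otherwise $N^{3/(2d)}E_N(g,r)$ has a nondegenerate Gaussian limit.
\end{proposition}

\begin{proof}
We may cut $g$ off outside a large ball. The second claim then follows from Lemma~\ref{lem:regular} and Theorem~\ref{thm:main}. For the first, write $\nabla g(r(s))=\gamma(s)\theta$ with $\gamma\in C^1$, and put $q(s)=D(r(s))^2$. Taylor's formula and \eqref{eq:tangent} give
\[
E_N(g,r)=-\frac12\int_0^1\gamma q'\,ds+O\Big(\int_0^1q\,ds\Big)
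=O\Big(q(0)+q(1)+\int_0^1q\,ds\Big),
\]
after an integration by parts. Now use \eqref{eq:tail}.
\end{proof}

The convergence study in \cite{LLMT} uses $g=\cos(x_1x_2)-x_4x_5\sin x_3$ and its restrictions to dimensions $2,3,4$. The ray starts at $(0.1,\dots,0.1)$, and its direction has $\theta_1:\theta_2=2:3$. At the starting point $\partial_1g=\partial_2g\ne0$, so the gradient is not parallel to the ray. For any uniform density containing the ray in the interior of its support, the exact order is therefore $N^{-3/(2d)}$. The apparent rate $(\log N/N)^{2/d}$ does not persist as $N\to\infty$.

\subsection{Exceptional rays}\label{sec:exceptional}

Let $L$ be the line containing $r$, and let $g=\min(1,\dist(\cdot,L))^{1+\alpha}$ with $0\le\alpha\le1/2$. We claim that $E_N(g,r)\ge ch^{1+\alpha}$ with probability tending to one.

Lemma~\ref{lem:mean} shows that the centering $m_N$ of Appendix~\ref{app:main} is at least $ch^{1+\alpha}$. For $\alpha<1/2$ the claim follows from Lemma~\ref{lem:conc}. For $\alpha=1/2$ it follows from Lemmas~\ref{lem:compare} and~\ref{lem:var}, since $\nabla g=0$ on the ray.

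The case $\alpha=0$ shows that the exponent $1/d$ cannot be improved for the RaySense integral on every ray, even for a fixed $g$. The case $\alpha=1/2$ shows that the H\"older threshold in Lemma~\ref{lem:regular} is sharp.

\section{Summary}

For a Lipschitz integrand, the RaySense integral converges at rate $N^{-3/(2d)}$ on almost every ray. The limit is Gaussian and depends only on the density and on the component of the gradient normal to the ray. In mean square over the rays, no use of $N$ function values gives a better rate.

On a prescribed ray the worst-case rate of the method is $N^{-1/d}$, whereas the best exponent obtainable from the same data is $(d+2)/(d(d+1))$. For $d=2$, our upper and lower bounds for this last problem differ by a factor $\log N$, which we have not removed.

\begin{thebibliography}{99}
\bibitem{AI} A.~Abadie and G.~W. Imbens, Large sample properties of matching estimators for average treatment effects, \emph{Econometrica} 74 (2006).
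\bibitem{AMV} R.~Alabern, J.~Mateu and J.~Verdera, A new characterization of Sobolev spaces on $\R^n$, \emph{Math. Ann.} 354 (2012).
\bibitem{BH} A.~D. Barbour and P.~Hall, On the rate of Poisson convergence, \emph{Math. Proc. Cambridge Philos. Soc.} 95 (1984).
\bibitem{BD} G.~Biau and L.~Devroye, \emph{Lectures on the Nearest Neighbor Method}, Springer, 2015.
\bibitem{BCLY} J.~Blanchet, H.~Chen, Y.~Lu and L.~Ying, When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality, arXiv:2305.16527.
\bibitem{CS} L.~H.~Y. Chen and Q.-M. Shao, Normal approximation under local dependence, \emph{Ann. Probab.} 32 (2004).
\bibitem{CG} X.~Chen and W.~Y. Gao, Thin sets are not equally thin: minimax learning of submanifold integrals, arXiv:2507.12673.
\bibitem{HR} M.~Heveling and M.~Reitzner, Poisson--Voronoi approximation, \emph{Ann. Appl. Probab.} 19 (2009).
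\bibitem{LP} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.
\bibitem{LPSZ} R.~Leluc, F.~Portier, J.~Segers and A.~Zhuman, Speeding up Monte Carlo integration: control neighbors for optimal convergence, arXiv:2305.06151.
\bibitem{LLMT} L.~Liu, L.~Ly, C.~B. Macdonald and R.~Tsai, Nearest neighbor sampling of point sets using rays, arXiv:1911.10737.
\bibitem{Na} F.~Natterer, \emph{The Mathematics of Computerized Tomography}, SIAM, 2001.
\bibitem{No} E.~Novak, \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}, Lecture Notes in Math.\ 1349, Springer, 1988.
\bibitem{TY} C.~Th\"ale and J.~E. Yukich, Asymptotic theory for statistics of the Poisson--Voronoi approximation, \emph{Bernoulli} 22 (2016).
\bibitem{Ts} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{VTY} S.~Viel, L.~Truquet and I.~Yamane, Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity, arXiv:2504.21633.
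\bibitem{Yu} J.~E. Yukich, Surface order scaling in stochastic geometry, \emph{Ann. Appl. Probab.} 25 (2015).
\end{thebibliography}

\appendix

\section{Details of the proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Comparison with a Poisson process}\label{app:poisson}

Fix $r\in\cR$ and a Borel function $F$ with $|F(x,y)|\le|x-y|$. The constants below depend on neither. We study
\[
S=\int_0^1F\big(r(s),\cP_\Gamma r(s)\big)\,ds .
\]
Put $a=h\log N$, and let $T$ be the closed $a$-neighborhood of the ray. Let $\Pi$ be a Poisson process with intensity measure $N\mu$. Define $Y(s)=F(r(s),\cP_\Pi r(s))$ if $\dist(r(s),\Pi)\le a$, and $Y(s)=0$ otherwise. Set
\[
\tilde S=\int_0^1Y(s)\,ds,\qquad m_N=\E\tilde S .
\]

\begin{lemma}\label{lem:compare}
For every Borel set $A\subset\R$,
\[
|\Prob(S\in A)-\Prob(\tilde S\in A)|\le Ca^{d-1},\qquad
\Prob(S\in A)\le C\,\Prob(\tilde S\in A)+Ce^{-c\log^2N}.
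\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:tail} on an $a/2$-net of the ray. Since $d\ge2$, this gives
\[
\Prob\Big(\max_sD(r(s))>a\Big)\le Ca^{-1}e^{-c\log^dN}\le Ce^{-c\log^2N}.
\]
Outside this event, $S$ is the same function of $\Gamma\cap T$ as $\tilde S$ is of $\Pi\cap T$.

Given their cardinalities, these two configurations have the same law. The cardinalities are $\mathrm{Bin}(N,p)$ and $\mathrm{Poi}(Np)$, where $p=\mu(T)\le Ca^{d-1}\le1/2$. Their total variation distance is at most $p$ \cite{BH}, which proves the first claim. For the second, Stirling's formula gives, for $0\le k\le N$,
\[
\frac{\Prob(\mathrm{Bin}(N,p)=k)}{\Prob(\mathrm{Poi}(Np)=k)}
=\frac{\Prob(\mathrm{Poi}(N-Np)=N-k)}{\Prob(\mathrm{Poi}(N)=N)}\le C.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mean}
We have
\[
\bigg|m_N-\int_0^1\int_{\R^d}F\big(r(s),r(s)+hz\big)\,\rho(r(s))\,e^{-\omega_d\rho(r(s))|z|^d}\,dz\,ds\bigg|\le Ch^2 .
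\]
\end{lemma}

\begin{proof}
Put $x=r(s)$. The Mecke formula \cite{LP} and $Nh^d=1$ give
\[
\E Y(s)=\int_{|z|\le\log N}F(x,x+hz)\,\rho(x+hz)\,e^{-N\mu(B(x,h|z|))}\,dz .
\]
By A2 and \eqref{eq:ball}, the weight multiplying $F$ differs from $\rho(x)e^{-\omega_d\rho(x)|z|^d}$ by at most $Ch(|z|+|z|^{d+1})e^{-c|z|^d}$. Since $|F(x,x+hz)|\le h|z|$, replacing the weight costs at most $Ch^2$. Extending the new integral to $|z|>\log N$ also costs at most $Ch^2$.
\end{proof}

Divide $[0,1]$ into $\lfloor1/(3a)\rfloor$ equal intervals $I_j$, whose length lies between $3a$ and $6a$. Put
\[
W_j=\int_{I_j}\big(Y(s)-\E Y(s)\big)\,ds .
\]
Then $|W_j|\le12a^2$. Since $Y(s)$ depends only on the points of $\Pi$ within distance $a$ of $r(s)$, the sequence $(W_j)$ is $1$-dependent.

\begin{lemma}\label{lem:conc}
We have $\|Y(s)\|_4\le Ch$ and
\begin{equation}\label{eq:cov}
|\Cov(Y(s),Y(s'))|\le Ch^2e^{-c(|s-s'|/h)^d}.
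\end{equation}
Furthermore $\|S-m_N\|_4\le Ch^{3/2}$, and for $0\le t\le\log N$,
\begin{equation}\label{eq:conc}
\Prob\big(|S-m_N|>th^{3/2}\big)\le Ce^{-ct^2}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:ball}, $\Prob(\dist(r(s),\Pi)\ge u)\le e^{-c(u/h)^d}$ for $0\le u\le1$. This gives $\|Y(s)\|_4\le Ch$.

Take $u=|s-s'|/2$. Replace $Y(s)$ by zero when $\dist(r(s),\Pi)\ge u$, and do likewise for $Y(s')$. The new variables depend on disjoint open balls, so they are independent. By H\"older's inequality each differs from the original by at most $Che^{-c(u/h)^d}$ in $L^2$. This proves \eqref{eq:cov}.

Integrating \eqref{eq:cov} gives $\Var W_j\le Ch^3|I_j|$. Apply Bernstein's inequality separately to the even and the odd indices:
\[
\Prob\big(|\tilde S-m_N|>th^{3/2}\big)\le4\exp\Big(-\frac{ct^2}{1+ta^2h^{-3/2}}\Big).
\]
For $t\le\log N$ we have $ta^2h^{-3/2}\le h^{1/2}\log^3N\le1$. Lemma~\ref{lem:compare} now gives \eqref{eq:conc}.

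Finally, $|S-m_N|\le C$ almost surely. Integrating \eqref{eq:conc} up to $t=\log N$ yields $\E|S-m_N|^4\le Ch^6+Ce^{-c\log^2N}\le Ch^6$.
\end{proof}

\subsection{Main steps of the proof}

From now on we normalize $J=1$ and take $F(x,y)=g(y)-g(x)$, so that $S=E_N(g,r)$. By Lemma~\ref{lem:conc} the fluctuation is $O(h^{3/2})$ on every ray. It remains to show that $m_N=o(h^{3/2})$ on almost every ray, and to compute the variance.

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Since $|M_tg|\le t$, the range $t\ge1$ contributes at most $2$ to $G(r)^2$. For $t\le1$, only the values of $g$ within distance $1$ of $U$ matter. After subtracting a constant and multiplying by a fixed cutoff, we may assume that $g$ has compact support and $\int|\nabla g|^2\le C$.

Let $\mathcal F$ denote the Fourier transform. The operator $M_t$ has multiplier $\psi(t\xi)$, where $\psi(\xi)$ is the average of $\cos(\xi\cdot e)-1$ over $e\in\Sph$. Thus $|\psi(\xi)|\le2\min(1,|\xi|^2)$. For fixed $\theta$ and $s$, the function $b\mapsto A_t(r,s)$ has Fourier transform
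\[
\mathcal Fg(\xi)\,\psi(t\xi)\int_0^se^{iu\theta\cdot\xi}\,du .
\]
The last factor has modulus at most $\min(1,2/|\theta\cdot\xi|)$. For $d\ge2$, the set $\{\theta\in\Sph:|\theta_1|\le y\}$ has measure at most $Cy$. Hence
\[
\int_{\Sph}\min\Big(1,\frac4{|\theta\cdot\xi|^2}\Big)d\theta
=\int_0^1\big|\{\theta:|\theta\cdot\xi|<2y^{-1/2}\}\big|\,dy\le\frac C{|\xi|}.
\]
Also $\int_0^\infty\min(1,t|\xi|)^4t^{-4}\,dt=\frac43|\xi|^3$. Plancherel's theorem in $b$ therefore gives
\[
\int_\cR\int_0^1H_t(r)^2\,\frac{dt}{t^4}\,dr\le C\int_{\R^d}|\mathcal Fg(\xi)|^2|\xi|^2\,d\xi\le C .
\]
In particular $G(r)<\infty$ for almost every $r$. The differentiability condition holds for almost every $r$ by the theorems of Rademacher and Fubini.

If $g$ is $C^{1,\alpha}$ near $r$, the linear term of its Taylor expansion has spherical mean zero. So $H_t(r)=O(t^{1+\alpha})$ as $t\to0$, and $G(r)<\infty$ when $\alpha>1/2$.
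\end{proof}

\begin{lemma}[Bias]\label{lem:bias}
We have $|m_N|\le C(G(r)+1)h^{3/2}$. If $G(r)<\infty$, then $m_N=o(h^{3/2})$.
\end{lemma}

\begin{proof}
In polar coordinates, Lemma~\ref{lem:mean} reads
\[
m_N=\int_0^\infty\int_0^1M_{hu}g(r(s))\,w(s,u)\,ds\,du+O(h^2),
\]
where $w(s,u)=d\,\omega_d\,\rho(r(s))\,u^{d-1}e^{-\omega_d\rho(r(s))u^d}$. By A2, $w$ is Lipschitz in $s$, with $|w|+|\partial_sw|\le Cu^{d-1}e^{-cu^d}$. The inner integral equals
\[
A_{hu}(r,1)\,w(1,u)-\int_0^1A_{hu}(r,s)\,\partial_sw(s,u)\,ds,
\]
so its modulus is at most $CH_{hu}(r)u^{d-1}e^{-cu^d}$.

Put $\varphi(u)=u^{d+3/2}e^{-cu^d}$. Substitute $t=hu$ and apply the Cauchy--Schwarz inequality with respect to $\varphi(t/h)\,dt/t$, whose total mass is a finite constant:
\begin{align*}
h^{-3/2}|m_N|&\le C\int_0^\infty\frac{H_t(r)}{t^{3/2}}\,\varphi(t/h)\,\frac{dt}t+Ch^{1/2}\\
&\le C\Big(\int_0^\infty H_t(r)^2\,\varphi(t/h)\,\frac{dt}{t^4}\Big)^{1/2}+Ch^{1/2}.
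\end{align*}
The function $\varphi$ is bounded, which gives the first claim. For each $t>0$ we have $\varphi(t/h)\to0$ as $h\to0$. Dominated convergence gives the second.
\end{proof}

\begin{lemma}[Variance]\label{lem:var}
If $g$ is differentiable at $r(s)$ for almost every $s$, then $h^{-3}\Var\tilde S\to\sigma^2(g,r)$.
\end{lemma}

\begin{proof}
We start from
\begin{equation}\label{eq:varint}
h^{-3}\Var\tilde S=\int_0^1\int_{-s/h}^{(1-s)/h}h^{-2}\Cov\big(Y(s),Y(s+hu)\big)\,du\,ds .
\end{equation}
By \eqref{eq:cov}, the integrand is dominated by $Ce^{-c|u|^d}$.

Fix $s\in(0,1)$ such that $g$ is differentiable at $x=r(s)$. Put $v=\nabla g(x)$ and $\lambda=\rho(x)$. Let $\Pi_0$ be a homogeneous Poisson process of intensity $\lambda$, and let
\[
\zeta(u)=\cP_{\Pi_0}(u\theta)-u\theta,\qquad
R_v(u)=\E\big[(v\cdot\zeta(0))(v\cdot\zeta(u))\big].
\]
The process $\zeta$ is stationary, and it is centered by symmetry.

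The process $(\Pi-x)/h$ has intensity $\rho(x+hz)$, so on each bounded set it converges to $\Pi_0$ in total variation. Also $(g(x+hz)-g(x))/h\to v\cdot z$ locally uniformly, and the rescaled nearest neighbor distances are tight. It follows that $h^{-1}(Y(s),Y(s+hu))$ converges in law to $(v\cdot\zeta(0),v\cdot\zeta(u))$. The fourth moments are bounded, so the integrand in \eqref{eq:varint} converges to $R_v(u)$.

It remains to compute $\int R_v$. For any vector $v$, the argument for \eqref{eq:cov} shows that $R_v$ is integrable. Stationarity then gives
\[
\int_\R R_v(u)\,du=\lim_{L\to\infty}\frac1L\,\E\Big(\int_0^Lv\cdot\zeta(u)\,du\Big)^2 .
\]
Identity \eqref{eq:tangent} also holds for the locally finite set $\Pi_0$. It gives
\[
\int_0^L\theta\cdot\zeta(u)\,du=\tfrac12\big(|\zeta(0)|^2-|\zeta(L)|^2\big),
\]
whose second moment is bounded uniformly in $L$. Hence $\int R_v=\int R_{v^\perp}$.

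Condition on the axial coordinates of the points of $\Pi_0$ and on their distances to the axis $\R\theta$. These data determine which point is nearest to each $u\theta$. The normal directions of the points remain independent and uniform on the unit sphere of $\theta^\perp$. Distinct nearest neighbors therefore contribute nothing, and
\[
R_{v^\perp}(u)=\frac{|v^\perp|^2}{d-1}\,\E\Big[|\zeta(0)^\perp|^2\,;\ \cP_{\Pi_0}(0)=\cP_{\Pi_0}(u\theta)\Big].
\]
Rotate so that $\theta=e_1$. Almost surely, a point $z\in\Pi_0$ is nearest to both $0$ and $ue_1$ exactly when $B(0,|z|)\cup B(ue_1,|z-ue_1|)$ contains no other point. By the Mecke formula,
\[
R_{v^\perp}(u)=\frac{|v^\perp|^2}{d-1}\,\lambda\int_{\R^d}\big(|z|^2-z_1^2\big)e^{-\lambda V(u,z)}\,dz .
\]
Rescaling $u$ and $z$ by $\lambda^{-1/d}$ gives $\int R_v=\tau_d|v^\perp|^2\lambda^{-3/d}$. Dominated convergence in \eqref{eq:varint} yields \eqref{eq:sigma}.
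\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The bounds \eqref{eq:maintail} and \eqref{eq:mainmse} follow from Lemmas~\ref{lem:conc} and~\ref{lem:bias}.

We use the following Berry--Esseen bound \cite{CS}. If $(W_j)$ is a finite, centered, $1$-dependent sequence and $\Sigma^2=\Var\sum_jW_j>0$, then the Kolmogorov distance between $\Sigma^{-1}\sum_jW_j$ and $\mathcal N(0,1)$ is at most an absolute constant times $\Sigma^{-3}\sum_j\E|W_j|^3$.

Here $\sum_jW_j=\tilde S-m_N$ and $\sum_j\E|W_j|^3\le Ca^5$. If $\sigma^2(g,r)>0$, Lemma~\ref{lem:var} shows that the distance is
\[
O(a^5h^{-9/2})=O(h^{1/2}\log^5N)\longrightarrow0 .
\]
If $\sigma^2(g,r)=0$, the same lemma gives $h^{-3/2}(\tilde S-m_N)\to0$ in $L^2$. In both cases $h^{-3/2}(\tilde S-m_N)$ converges in law to $\mathcal N(0,\sigma^2(g,r))$.

By Lemma~\ref{lem:bias} we may drop $m_N$, and by Lemma~\ref{lem:compare} we may replace $\tilde S$ with $S=E_N(g,r)$. Finally, $h^{-3/2}S$ is bounded in $L^4$ by Lemmas~\ref{lem:conc} and~\ref{lem:bias}, so its second moment also converges.
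\end{proof}

\section{Details of the proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

Both parts use the identity $N\delta_N^{d+1}=h^2$.

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(a)]
Let $x\in Z\subset U_{\kappa/2}$. The variable $Q=\mu(B(x,D_\eta(x)))$ is the $\eta$-th smallest of $n$ independent uniform variables, so it has the law $\mathrm{Beta}(\eta,n+1-\eta)$. The moments of this law satisfy
\[
\Big\|Q-\frac\eta{n+1}\Big\|_4\le C\frac{\sqrt\eta}n,\qquad \|Q\|_6\le C\frac\eta n .
\]
By \eqref{eq:ball}, $|\omega_d\rho(x)D_\eta(x)^d-Q|\le CQ^{1+1/d}$. Since $4(1+1/d)\le6$,
\[
\|\rho(x)\hat q(x)-1\|_4\le C\big(\eta^{-1/2}+(\eta/n)^{1/d}\big)\le CN^{-1/(d+2)}.
\]
In particular $\|\hat q(x)\|_4\le C$. Applying \eqref{eq:tail} to $\Gamma'$ gives $\|g(x)-\hat g(x)\|_4\le CJh$.

The conditional mean of the estimator is
\[
\E[\hat I_N\mid\Gamma']=\frac1{|Z|}\int_Zg\,dx+\frac1{|Z|}\int_Z(\rho\hat q-1)(g-\hat g)\,dx .
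\]
The first term is within $J\delta_N$ of $I(g,r)$. By the inequalities of Minkowski and H\"older, the second has $L^2$ norm at most $CJhN^{-1/(d+2)}$. This is at most $CJ\delta_N$, because $\delta_N=hN^{-1/(d(d+1))}$ and $d+2\le d(d+1)$.

The points $X_i$ with $i>n$ are independent of $\Gamma'$ and of one another. Therefore
\[
\E\Var(\hat I_N\mid\Gamma')\le\frac1{(N-n)|Z|^2}\int_Z\rho\,\E\big[\hat q^2(g-\hat g)^2\big]\,dx
\le\frac{CJ^2h^2}{N\delta_N^{d-1}}=CJ^2\delta_N^2 .
\]
Adding the two contributions proves the claim.
\end{proof}

\subsection{The lower bound}

We hide a thin ridge along the ray in a random Lipschitz background. The background has bumps at many scales, so that each sample point on the ridge lies in a bump that contains no other sample point. The unknown height of that bump then acts as observation noise.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(b)]
\emph{The two priors.} Put $K=\lceil\log_2N\rceil$, and for $k\ge0$ let
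\[
\ell_k=2^{-k}h,\qquad c_k=2^{-d-4}\big((k+1)^{-2}+K^{-1}\big).
\]
Let $\phi(x)=\min\big(1,(2-2|x|_\infty)_+\big)$. This function is $2$-Lipschitz, equals $1$ on $[-\frac12,\frac12]^d$, and vanishes outside $(-1,1)^d$. Let the variables $\xi_{k,z}$ be independent with density $p(t)=\cos^2(\pi t/2)$ on $[-1,1]$. Define
\[
g_0(x)=\sum_{k=0}^{K-1}c_k\ell_k\sum_{z\in\ell_k\mathbb Z^d}\xi_{k,z}\,\phi\Big(\frac{x-z}{\ell_k}\Big).
\]
At each level, at most $2^d$ bumps are nonzero at any point. Hence $\Lip(g_0)\le2^{d+1}\sum_{k<K}c_k\le1/2$.

Let $\delta=\epsilon\delta_N/L_N$, where $\epsilon>0$ is a small constant chosen below. Put
\[
f(x)=\tfrac12\big(\delta-\dist(x,r([0,1]))\big)_+,\qquad g_1=g_0+f .
\]
Both $g_0$ and $g_1$ are $1$-Lipschitz, and $I(g_1,r)=I(g_0,r)+\delta/2$.

The ray meets at most $C/\ell_k$ bumps of level $k$, each along a length at most $C\ell_k$. So
\[
\E I(g_0,r)^2\le C\sum_{k<K}c_k^2\ell_k^3\le Ch^3 .
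\]
Since $\delta_N=h^{(d+2)/(d+1)}\ge h^{4/3}$, we have $h^3=o(\delta^2)$. Therefore
\begin{equation}\label{eq:background}
\Prob\big(|I(g_0,r)|>\delta/8\big)\to0 .
\end{equation}

\emph{Isolating the sample points.} Let $\mathcal I=\{i:f(X_i)>0\}$. Each index belongs to $\mathcal I$ with probability at most $C\delta^{d-1}$. For $i\in\mathcal I$, let $k_i$ be the least $k\ge0$ with
\[
2\sqrt d\,\ell_k\le\min_{j\ne i}|X_j-X_i| .
\]
A union bound and \eqref{eq:ball} give, on the event $i\in\mathcal I$,
\begin{equation}\label{eq:level}
\Prob(k_i\ge k\mid X_i)\le CN\ell_k^d=C2^{-kd}.
\end{equation}
In particular, all $k_i$ are less than $K$, except on an event of probability at most $CN2^{-Kd}\le CN^{1-d}$.

Fix a sample outside that event. For $i\in\mathcal I$, choose $z_i\in\ell_{k_i}\mathbb Z^d$ with $|X_i-z_i|_\infty\le\ell_{k_i}/2$. The bump indexed by $(k_i,z_i)$ equals $1$ at $X_i$ and vanishes at all other sample points. These bumps are thus distinct. On the sample, adding $f$ to $g_0$ has the same effect as shifting each coefficient $\xi_{k_i,z_i}$ by
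\[
u_i=\frac{f(X_i)}{c_{k_i}\ell_{k_i}} .
\]

\emph{Distance between the data laws.} The function $\sqrt p$, extended by zero, belongs to $H^1(\R)$. Hence
\[
\int_\R\big(\sqrt{p(t-u)}-\sqrt{p(t)}\big)^2dt\le u^2\int_\R|(\sqrt p)'|^2\,dt=\frac{\pi^2u^2}4 .
\]
The squared Hellinger distance is subadditive over products. The total variation distance is at most the Hellinger distance, and it does not increase under measurable maps. So, given the sample, the laws of $(g_0(X_i))_i$ and $(g_1(X_i))_i$ are within $C(\sum_{i\in\mathcal I}u_i^2)^{1/2}$ in total variation.

Let $\Prob_j$ be the law of $(X_i,g_j(X_i))_{i\le N}$. Averaging over the sample, and using Jensen's inequality and \eqref{eq:level}, we obtain
\[
d_{\mathrm{TV}}(\Prob_0,\Prob_1)\le CN^{1-d}+C\Big(\frac{N\delta^{d+1}}{h^2}\sum_{k<K}2^{-k(d-2)}c_k^{-2}\Big)^{1/2}.
\]
For $d\ge3$ the sum is at most $C\sum_k2^{-k}(k+1)^4\le C$. For $d=2$ it is at most $CK^3$. In both cases it is at most $CL_N^{d+1}$, while $N\delta^{d+1}/h^2=(\epsilon/L_N)^{d+1}$. We may therefore fix $\epsilon$ so that $d_{\mathrm{TV}}(\Prob_0,\Prob_1)\le1/4$ for large $N$.

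\emph{Conclusion.} Consider the test that chooses $g_1$ when $\tilde I>\delta/4$, and $g_0$ otherwise. Its two error probabilities sum to at least $3/4$. Under $g_j$, the test is correct whenever $|I(g_0,r)|\le\delta/8$ and $|\tilde I-I(g_j,r)|<\delta/8$. By \eqref{eq:background}, for some $j\in\{0,1\}$ the event $|\tilde I-I(g_j,r)|\ge\delta/8$ has probability at least $3/8-o(1)$. This probability is an average over the prior. For large $N$, it is therefore at least $1/4$ for some realization $g$ of $g_j$.
\end{proof}

\end{document}
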